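# The Cut Number: An Epoch-Based Approach to Learning from Overlapping Data Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner wants to estimate an unknown distribution $p$ on $n$ items to within total variation distance $\varepsilon$. Its only access to $p$ is a fixed family $\mathcal S$ of subsets, or data providers, and a query to $S\in\mathcal S$ returns a sample from $p$ conditioned on $S$. The optimal number of queries is known to range from linear to quadratic in $n$. We ask what it is for a *given* family. We introduce a parameter $D$, the *cut number* of $\mathcal S$, and prove that $\Omega(D/\varepsilon^2)$ queries are necessary and $\tilde O((D+n\sqrt r)/\varepsilon^2)$ are sufficient, where $r$ is the size of the largest set. Nothing is assumed about $p$. Up to logarithmic factors, this determines the rate of every family whose sets have polylogarithmic size and of every family with $D\ge n^{3/2}$. Some additive term is unavoidable. We also show that the worst-case rate is $\Theta(n^2/\varepsilon^2)$, with no logarithmic factor. The policy is built from the epoch estimator of the MNL-Bandit algorithm.

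## 1 Introduction

### 1.1 Overview of the problem

Data on a population often come from several providers, each of which sees only part of it. Samples from one provider show how the items in its part compare with each other, but not how large that part is. The learner must combine these views through their overlaps. An overlap may be nearly useless, because a few frequent items can crowd out the ones that the learner needs to compare.

**Related literature.** Kleinberg et al. (2026) formulate this as a query problem. They characterize the families from which learning is possible and, up to logarithmic factors, the range of possible rates, which runs from $n/\varepsilon^2$ to $n^2/\varepsilon^2$. They leave the removal of the logarithmic factors open. To our knowledge, no parameter has been shown to govern the rate of a given family.

Estimation from fixed biased samples goes back to Vardi (1985). Allowing every subset gives the conditional sampling model of Canonne et al. (2015) and Chakraborty et al. (2016). Chierichetti et al. (2026) learn all conditional distributions in that model. Their learner can compare any two items directly, which ours cannot.

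A query to $S$ is a multinomial logit (MNL) choice from the assortment $S$. Agrawal et al. (2019) offer an assortment repeatedly until the no-purchase option is chosen. The number of purchases of a product in such an *epoch* is an unbiased estimate of its weight relative to that option, whatever else is offered. They then choose assortments using upper bounds on the weights. We borrow both ideas. Our problem has no option common to all sets, so the reference must change from query to query.

Narayanan (2020) uses geometric counts for unbiased ratio estimation in distribution testing. We also use a randomized series for reciprocals (cf. Booth 2007), repeated contraction of low-diameter clusters (cf. Alon et al. 1995), a noisy knockout tournament (cf. Feige et al. 1994), and the method of Assouad (1983).

### 1.2 Contributions

**A policy for every family.** We give a policy that uses $\tilde O((D+n\sqrt r)/\varepsilon^2)$ queries for every $p$ (Theorem 1).

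**Lower bound.** Every policy needs $\Omega(D/\varepsilon^2)$ queries (Theorem 2). Since $D\ge n$, the bounds match up to logarithms when $r$ is polylogarithmic. They also match whenever $D\ge n\sqrt r$, which includes the whole range $D\ge n^{3/2}$.

**Explicit rates.** For small sets, the rate has a purely combinatorial formula (Theorem 3). The worst-case rate, and every exponent between 1 and 2, is attained with no logarithmic gap (Theorem 4).

**What remains open.** We do not determine the rate of families that have both large sets and a small cut number. Theorem 5 shows that the cut number can underestimate it there.

**Outline.** Section 2 states the problem and Section 3 the policy. Sections 4 and 5 give the upper and lower bounds, and Section 6 the extensions. Deferred proofs are in the appendices.

## 2 Problem formulation

**The learning problem.** The family $\mathcal S$ of subsets of $[n]$ is known, and $r=\max_{S\in\mathcal S}|S|$. For a vector $x$ we write $x(A)=\sum_{i\in A}x_i$. A query to $S$ returns an independent draw from $p_S$, where $p_S(i)=p_i/p(S)$ for $i\in S$. If $p(S)=0$, it returns a uniform element of $S$.

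We assume that every two items lie in a common set. Otherwise the distributions supported on some pair cannot be told apart. Throughout, $n\ge2$ and $0<\varepsilon\le1/240$.

**Admissible policies.** A policy chooses queries adaptively, possibly at random, and outputs a distribution $\hat p$. Let $N(\mathcal S,\varepsilon)$ be the least number of queries with which some policy guarantees $d_{TV}(\hat p,p)\le\varepsilon$ with probability at least $2/3$, for every $p$. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$, and $C$ denotes a sufficiently large absolute constant.

**The cut number.** A *split* consists of a distribution $q$ on $[n]$ and $k\ge2$ disjoint *parts* $P_1,\dots,P_k$ of equal $q$-mass, with total mass at least $1/2$. The *leak* of a set is

$$\phi(S)=\sum_{a=1}^k q_S(P_a)\bigl(1-q_S(P_a)\bigr),$$

with $\phi(S)=0$ if $q(S)=0$. It measures how much a query to $S$ reveals about the masses of the parts. With $\phi^*=\max_{S\in\mathcal S}\phi(S)$, define

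$$D=D(\mathcal S)=\sup_{\text{splits}}\ k/\phi^* .$$

The uniform split into singletons gives $D\ge n$. In any split, the two parts with fewest items each contain an item of mass at least $1/(4n)$. A set containing both items shows that

$$\phi^*\ge 1/(8n), \tag{2.1}$$

so $D\le 8n^2$.

## 3 The proposed policy

### 3.1 Challenges and overview

The policy maintains clusters of items whose relative probabilities are known, and merges them until few remain. Two difficulties arise.

First, which query compares two clusters cheaply depends on the unknown $p$. We plan with a vector $w\ge p$ of upper bounds. A planned comparison either succeeds or lets us halve the bound on an entire cluster.

Second, a query compares only *subsets* of two clusters. Extending the comparison to the whole clusters through stored estimates would multiply the error by a constant in each of $\log n$ rounds. We therefore also store unbiased *procedures* for measuring ratios, assembled from epochs. The ratios needed for a merge are measured afresh, and the errors only add.

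### 3.2 Details of the policy

Let $g=1+\lfloor\log_2 n\rfloor$, $C_0=10^4$, $\Gamma=4C_0$ and $\beta=1/(2\Gamma g^2)$. Let $\Delta$ be a constant integer with $(1+\ln(\Delta+1))/(\Delta+1)\le1/(8\Gamma)$. An estimate has *error* $\xi$ if it is within a factor $e^{\pm\xi}$ of its target. Each phase of the policy has an accuracy $\gamma$, and we put $L=C\gamma^{-2}\log(n/\varepsilon)$.

Sort at most $n$ sets, of total $w$-weight $x>0$, by decreasing weight. Since $\sum_{m\le n}1/m\le g$, there is an $m$ such that the first $m$ sets each weigh at least $x/(mg)$. We call them the *leading* sets.

**Gauges.** A *gauge* for $x>0$ of *price* $c$ is a procedure that makes at most $c$ queries in expectation and returns a random variable with mean $x$ and variance at most $x^2$. The basic ingredient is an epoch: for disjoint $A,B\subseteq S$, query $S$ until the outcome is in $B$, and count the outcomes in $A$.

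**Clusters.** A *cluster* of error $\xi$ and price $c$ is a set $K$ with a root $o\in K$. For each $i\in K$ it stores an estimate $u_i$ of $p_i/p_o$ with error $\xi$, and a gauge for $p_i/p_o$ of price $c$. Singletons have error and price zero.

A cluster also has a *cap* $\lambda$, initially $2/u(K)$. Whenever a cap is created or changed, we set $w_i\leftarrow\min(w_i,\lambda u_i)$ on $K$.

**Probes.** A *probe* takes a set $S$ and disjoint *pieces* $A\subseteq S$, each inside a specified cluster. Let $\sigma$ be the least value of $w(A)/w(S)$ over the pieces. The probe queries $S$ a total of $\lceil L/\sigma\rceil$ times. A piece is *confirmed* if its empirical frequency is at least $\sigma/8$. Otherwise it is *refuted*, and the cap of its cluster is halved.

**Merges.** Let $K_1,\dots,K_m$ be disjoint clusters with roots $o_l$. A *connector* for $K_l$ consists of subsets $A_l\subseteq K_l$ and $A_l'\subseteq K_1$, with an estimate and a gauge for $p(A_l)/p(A'_l)$. For $i\in K_l$,

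$$\frac{p_i}{p_{o_1}}=\frac{p_i}{p_{o_l}}\cdot\frac{p_{o_l}}{p(A_l)}\cdot\frac{p(A_l)}{p(A'_l)}\cdot\frac{p(A'_l)}{p_{o_1}}. \tag{3.1}$$

The merged cluster has root $o_1$ and keeps the data of $K_1$. For $l\ge2$, its gauges are products of gauges for the four factors. Its estimates use the stored values of the first and third factors. The second and fourth are measured afresh, each by a median of means of $O(L)$ gauge runs.

**Blocks.** The policy keeps two separate systems of clusters. The *blocks* partition $[n]$ and track the items that crowd out others. A block $B$ *dominates* $S$ if $w(S\cap B)\ge\beta w(S)$. The *class* of $B$ is $\lfloor\log_2|B|\rfloor$.

Given a threshold $\mu$, we *tidy* by repeating the following step while some $S$ with $w(S)\ge\mu$ has no dominating block. Take the class with the most weight in $S$, and probe the leading sets $S\cap B$ of that class. If at least half are confirmed, merge the blocks of the confirmed ones. A block is *big* if $w(B)\ge\beta\mu$.

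**Atoms.** The *atoms* are the clusters that we are trying to unite. Each stage has thresholds $\theta,\theta',\nu$ and builds a graph on the atoms. The *live part* of an atom $a$ is $P_a=\{i\in a:w_i\ge\theta\}$.

An atom is *grounded* once we record a subset of it and a subset of a big block whose ratio is known. These are either a common item or two pieces confirmed in the same probe. An atom is *open* if it is not grounded, has degree less than $\Delta$, and has $w(P_a)\ge\nu$.

**Links.** Let $I$ be a set of open atoms that meet no big block, and let $W\ge w([n])$. Let $G$ be the set of items $y$ in big blocks with $w_y\ge\theta'$. Put

$$q_y=w_y\ \ (y\in G),\qquad q_i=\frac{W\,w_i}{|I|\,w(P_a)}\ \ (i\in P_a,\ a\in I), \tag{3.2}$$

and $q=0$ elsewhere. After normalization this is a split with parts $P_a$, $a\in I$. Let $S$ have the largest leak. The *link* of $I$ is the following probe of $S$.

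- If $w(S)\ge\mu$, the pieces are $S\cap B$ for one dominating block $B$, together with the leading sets among the $S\cap P_a$.
- If $w(S)<\mu$, the pieces are two single items $i\in S\cap P_a$ and $j\in S\setminus P_a$ with $q_j>0$. They exist for some $a$ because $\phi(S)>0$.

**Algorithm 1.** Set $w_i=1$ for all $i$, and $U=[n]$. Let $J$ be the least integer with $n2^{-J}\le\varepsilon/4$. For each *phase* $j=0,\dots,J-1$, do the following.

1. Set $\eta=n2^{-j}$, $W=\eta+32\Gamma\Delta J$ and $\gamma=\varepsilon/(280g^2J\min(1,\eta))$. The blocks are the singletons of $[n]$, and the atoms are the singletons of $U$.
2. For each *stage* $k=n,\ n/\Gamma,\ n/\Gamma^2,\dots$ with $k\ge16\Gamma\Delta$, set
$$\theta=\frac{\eta}{4n},\qquad \nu=\frac{\eta}{4gk},\qquad \mu=\frac{8\Gamma W}{\beta k},\qquad \theta'=\sqrt{\theta\mu/r}.$$
   - (a) Set aside, for this stage only, the $\lfloor k/(2\Gamma)\rfloor$ atoms of highest price (all of them if there are fewer). The other atoms start ungrounded, with no edges.
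   - (b) Tidy, and ground every open atom that meets a big block. If at most $k/(8\Gamma)$ atoms are open, go to (d).
   - (c) Take a maximal independent set $I$ of open atoms and run its link. If a block piece is confirmed, ground the atoms with confirmed pieces. Otherwise join those atoms in a clique. Return to (b).
   - (d) Choose at most $k/(8\Gamma)$ *centers* so that every atom of degree at least $\Delta$ is a center or adjacent to one. Designate one center in each recorded clique that has any. Merge each non-center of degree at least $\Delta$ into the designated center of one of its cliques, using one merge per center.
   - (e) Among the atoms not used in (d), merge the grounded ones whose recorded subsets now lie in the same block. Keep the open ones and discard the rest.
3. Output the surviving atoms, and let $U$ be the set of discarded items.

Finally, let $T$ be the number of output clusters. In each such cluster $K$, let $x_K$ maximize $u$, and put $a_K=u_{x_K}/u(K)$. For every pair $K,K'$, query a set containing $x_K$ and $x_{K'}$ a total of $M=\lceil CnT^6/\varepsilon^2\rceil$ times. From the two counts, form the ratio $(X_K/a_K)/(X_{K'}/a_{K'})$. Choose a $K'$ for which all these ratios are at most 2. Output the mixture of the distributions $u/u(K)$ with weights proportional to these ratios, where $K'$ itself has ratio 1.

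**Remark 1 (Role of the epochs).** Gauges are nested to logarithmic depth. Averaging controls their variance at each level, but would not reduce a bias. The exact unbiasedness of the epoch count is what makes the nesting work.

**Remark 2 (Prior knowledge).** The steps above use neither $D$ nor any information about $p$.

## 4 Main results

**Theorem 1 (Performance of Algorithm 1).** *For every family $\mathcal S$,*

$$N(\mathcal S,\varepsilon)=\tilde O\!\left(\frac{D(\mathcal S)+n\sqrt r}{\varepsilon^2}\right).$$

### 4.1 Proof outline

**Validity of the estimates.** Gauges can be added, inverted and multiplied at a constant-factor increase in price. A merge therefore adds to the error and multiplies the price by a constant.

**Existence of cheap links.** After tidying, only big blocks can crowd a set heavily. The split (3.2) retains them, so a set with a large leak under $q$ is also useful under $w$.

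**Bounding the cost.** A stage divides the number of atoms by $\Gamma$, which outpaces the growth in price. All stages therefore obey the same cost bound. A phase halves the bound on the weight of the items not yet learned.

### 4.2 Gauges and upper bounds

**Lemma 4.1.**

1. *If $A,B\subseteq S$ are disjoint, $p_S(A),p_S(B)\ge\sigma$, and $p(A)/p(B)$ is known within a factor 2, then this ratio has a gauge of price $6/\sigma$.*
2. *Given gauges of price $c$ for $x_1,\dots,x_m$ and a distribution $\pi$ with $x_l/\pi_l\le2\sum_j x_j$, the sum has a gauge of price $3c$.*
3. *Given a gauge of price $c$ for $x$ and a number $\hat x$ with $x/\hat x\in[3/4,5/4]$, the reciprocal $1/x$ has a gauge of price $150c$.*
4. *A product of four gauged numbers has a gauge whose price is 16 times the sum of their prices.*

Call a probe *accurate* if each piece with $p_S(A)\ge\sigma/16$ has a frequency with error $\gamma$, and every other piece is refuted. Call a merge accurate if its fresh measurements have error $\gamma$. The remaining lemmas describe the run up to the first inaccuracy.

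**Lemma 4.2.** *Suppose that all clusters have error at most $1/5$.*

1. *We always have $w\ge p$. Each cluster is refuted $O(\log(n/\varepsilon))$ times.*
2. *Two pieces confirmed in one probe give a connector with error $2\gamma$ and price $96/\sigma$.*
3. *Merging $m$ clusters of error $\xi$ and price $c$, through connectors of error $\xi'$ and price $c'$, takes $O(mcL)$ expected queries. The result has error $\xi+\xi'+2\gamma$ and price $C_0(c+c')$.*

### 4.3 Links and the cost of a phase

Let $\rho=W/\eta\ge1$ and $R=\rho(D+n\sqrt r)$.

**Lemma 4.3.** *Every block $B$ has error at most $4g\gamma$ and price at most $384C_0g^2|B|$. All the tidying in a phase takes $\tilde O(nL)$ expected queries.*

**Lemma 4.4.** *A link in stage $k$ with $m$ atom pieces has $1/\sigma=\tilde O(mR/k)$.*

**Lemma 4.5.** *A phase that starts with $w(U)\le\eta$ and $w([n])\le W$ takes $\tilde O(RL)$ expected queries. It outputs at most $16\Gamma\Delta$ clusters, each of error at most $14g^2\gamma\le1/5$. The discarded items have $w$-weight at most $\eta/2$.*

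These lemmas and Theorem 1 are proved in Appendix A.

## 5 Lower bounds and near-optimality

**Theorem 2 (Lower bound).** *For every family, $N(\mathcal S,\varepsilon)=\Omega(D(\mathcal S)/\varepsilon^2)$.*

**Remark 3 (Optimality).** Theorems 1 and 2 give $N(\mathcal S,\varepsilon)=\tilde\Theta(D/\varepsilon^2)$ whenever $D\ge n\sqrt r$ or $r$ is polylogarithmic.

### 5.1 A perturbation bound

**Lemma 5.1.** *Let $q$ be a distribution, and let $f_1,\dots,f_\ell:[n]\to[-1,1]$ have disjoint supports, with $E_qf_a=0$ and $E_q|f_a|\ge1/(4\ell)$. Suppose that $\sum_a\mathrm{Var}_{q_S}(f_a)\le V$ for all $S\in\mathcal S$ with $q(S)>0$. Then $N(\mathcal S,\varepsilon)=\Omega(\ell/(V\varepsilon^2))$.*

*Proof.* Let $\delta=80\varepsilon\le1/3$. For $s\in\{\pm1\}^\ell$, put $p^s=q\,(1+\delta\sum_as_af_a)$. Let $s'$ be $s$ with coordinate $a$ flipped. Then $F=\log(p^{s'}/p^s)$ is a $3\delta$-Lipschitz function of $f_a$, and

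$$KL(p^s_S\,\|\,p^{s'}_S)=\log E_{p^s_S}e^F-E_{p^s_S}F=\int_0^1(1-t)\,\mathrm{Var}_t(F)\,dt .$$

Here $\mathrm{Var}_t$ refers to the law on $S$ proportional to $(p^s)^{1-t}(p^{s'})^t$, which is at most $2q_S$ pointwise. So the divergence is at most $9\delta^2\mathrm{Var}_{q_S}(f_a)$. Sets with $q(S)=0$ contribute nothing. By the chain rule, for a policy with $N$ queries and any $s$, the $\ell$ divergences between transcripts sum to at most $9N\delta^2V$.

Draw $s$ uniformly. By Pinsker's and Jensen's inequalities, any decoder gets wrong an expected fraction of the signs that is at least $\frac12\bigl(1-\sqrt{9N\delta^2V/(2\ell)}\bigr)$.

Now decode $s_a$ as the sign that fits $\hat p$ better in $\ell_1$ on the support of $f_a$. A wrong sign contributes at least $\delta/(4\ell)$ to $\|\hat p-p^s\|_1$. When the policy succeeds, at most $\ell/10$ signs are therefore wrong. The expected fraction is at most $\frac23\cdot\frac1{10}+\frac13=\frac25$. Hence $9N\delta^2V/(2\ell)\ge1/25$. ∎

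### 5.2 Proof of Theorem 2

Given a split, take $\ell=\lfloor k/2\rfloor\ge k/3$ and $f_a=\mathbf 1_{P_{2a-1}}-\mathbf 1_{P_{2a}}$. Then $E_q|f_a|\ge1/k$, and Lemma 5.1 applies with $V=2\phi^*$. Take the supremum over splits. ∎

## 6 Extensions

The proofs for this section are in Appendix B.

### 6.1 A combinatorial formula for small sets

Consider disjoint sets $H,P_1,\dots,P_k$ with $k\ge2$ and $|P_a|=s\ge1$, such that every member of $\mathcal S$ that meets two of the $P_a$ also meets $H$. Let $\tau(\mathcal S)$ be the largest possible value of $k^2s/|H|$, or 0 if there are no such sets.

**Theorem 3.** *We have $\tau/r\le D\le Crg^3(n+\tau)$. Hence, for polylogarithmic $r$, $N(\mathcal S,\varepsilon)=\tilde\Theta((n+\tau)/\varepsilon^2)$.*

For example, let $\mathcal S$ be a Steiner triple system and fix $i\in P_1$. The triples joining $i$ to the other parts have distinct third points, all in $H$. So $|H|\ge(k-1)s$ and $\tau\le2n$. Every such system has rate $\tilde\Theta(n/\varepsilon^2)$.

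### 6.2 Rates without logarithmic factors

**Theorem 4.** *Suppose that $[n]$ is partitioned into $b\ge2$ groups, any two of which lie in a common member of $\mathcal S$. Then $N(\mathcal S,\varepsilon)=O(bn/\varepsilon^2)$. In particular, $N(\mathcal S,\varepsilon)=O(n^2/\varepsilon^2)$ for every family. For $2\le s<n$, the family of all $(s+1)$-sets containing item 1 has $N(\mathcal S,\varepsilon)=\Theta(n^2/(s\varepsilon^2))$.*

### 6.3 An additive term is necessary

**Theorem 5.** *For infinitely many $n$ there is a family with $D=O(n)$ and $N(\mathcal S,\varepsilon)=\Omega(n^{9/8}/\varepsilon^2)$.*

## 7 Conclusions and future work

**Summary and main insights.** A family of providers is costly when some population splits into many parts that no provider compares well. For small sets, and for rates above $n^{3/2}$, this is the only obstruction up to logarithmic factors. Epochs remain useful without a common no-purchase option, because their unbiasedness survives repeated changes of reference.

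**Limitations and future research.** When $D<n\sqrt r$, our bounds can differ by a factor $\sqrt r$. Either one can be loose: the upper bound for $\mathcal S=\{[n]\}$, and the lower bound for the family of Theorem 5. A characterization in this range must account for the gradual perturbations allowed in Lemma 5.1.

## References

Agrawal, S., V. Avadhanula, V. Goyal, A. Zeevi. 2019. MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research* 67(5). arXiv:1706.03880.

Alon, N., R. M. Karp, D. Peleg, D. West. 1995. A graph-theoretic game and its application to the $k$-server problem. *SIAM J. Comput.* 24(1).

Assouad, P. 1983. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296.

Booth, T. E. 2007. Unbiased Monte Carlo estimation of the reciprocal of an integral. *Nuclear Science and Engineering* 156(3).

Canonne, C., D. Ron, R. Servedio. 2015. Testing probability distributions using conditional samples. *SIAM J. Comput.* 44(3).

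Chakraborty, S., E. Fischer, Y. Goldhirsh, A. Matsliah. 2016. On the power of conditional samples in distribution testing. *SIAM J. Comput.* 45(4).

Chierichetti, F., M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, A. Tomkins. 2026. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423.

Feige, U., P. Raghavan, D. Peleg, E. Upfal. 1994. Computing with noisy information. *SIAM J. Comput.* 23(5).

Kleinberg, J., A. Saberi, X. Tan, G. Velegkas. 2026. Learning distributions from multiple data providers. arXiv:2607.24732.

Narayanan, S. 2020. On distribution testing in the conditional sampling model. arXiv:2007.09895.

Vardi, Y. 1985. Empirical distributions in selection bias models. *Annals of Statistics* 13(1).

## Appendix A: Proof of Theorem 1

We may assume $p>0$. Indeed, if $p$ is mixed with a vanishing amount of the uniform distribution, the law of the answer to every query converges to its law under $p$. A guarantee with a fixed query budget passes to the limit.

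Lemmas 4.2–4.5 hold by simultaneous induction along the run. The error bounds in Lemmas 4.3 and 4.5 supply the hypothesis of Lemma 4.2.

### A.1 Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.**

(1) Let $x=p(A)/p(B)$. An outcome in $A\cup B$ lies in $B$ with probability $1/(1+x)$. The epoch count is therefore geometric, with mean $x$ and variance $x(1+x)$, as in Agrawal et al. (2019). An epoch has expected length $1/p_S(B)$. Given the estimate $\hat x$, average $\lceil1+2/\hat x\rceil$ epochs. This number lies between $1+1/x$ and $2+4/x$. So the variance is at most $x^2$ and the price is at most $2/p_S(B)+4/p_S(A)$.

(2) Draw $l\sim\pi$, run its gauge, and divide by $\pi_l$. The mean is $x=\sum_l x_l$, and the second moment is at most $\sum_l2x_l^2/\pi_l\le4x^2$. Average three copies.

(3) Let $Z_1,Z_2,\dots$ be independent copies of $1-\bar X/\hat x$, where $\bar X$ averages 25 runs. Then $EZ_1=1-x/\hat x$ and $EZ_1^2\le1/8$. Draw an independent $H$ with $P(H\ge j)=2^{-j}$, and put

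$$Y=\sum_{j=0}^H2^jZ_1\cdots Z_j .$$

The $j$th term, including the indicator of $H\ge j$, has $L^2$ norm at most $2^{-j}$. Hence $EY^2\le4$ and $EY=\sum_j(1-x/\hat x)^j=\hat x/x\ge4/5$. Average six copies of $Y/\hat x$. Since $EH=1$, the price is $150c$.

(4) The product of independent runs is unbiased, and its second moment is at most 16 times its squared mean. Average 16 copies. ∎

**Proof of Lemma 4.2.** Within a cluster, the ratios $p_i/u_i$ differ by a factor at most $e^{2/5}<2$.

(1) We show that $p\le\lambda u$ on every cluster $K$. Initially $p_i\le p_i/p(K)\le2u_i/u(K)$. A refuted piece has $p_S(A)\le\sigma/4$, so

$$p(A)\le\sigma w(S)/4\le w(A)/4\le\lambda u(A)/4 .$$

Thus $p\le\lambda u/2$ on $K$, and halving the cap is valid.

Every probed piece has $w(A)\ge\min(\theta,\theta',\beta\mu,\mu/(ng^2))\ge(\varepsilon/n)^{O(1)}$. Also $w(A)\le\lambda u(K)$, and $\lambda u(K)$ starts at 2. This bounds the number of halvings.

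(2) Confirmed pieces have $p_S(A)\ge\sigma/16$. Apply Lemma 4.1(1).

(3) For a subset $A$ of a cluster, Lemma 4.1(2) with $\pi\propto u$ gives a gauge for $p(A)/p_o$ of price $3c$. Lemma 4.1(3) with $\hat x=u(A)$ then gives one for $p_o/p(A)$ of price $450c$. By (3.1), the new price is at most $16(454c+c')\le C_0(c+c')$. The errors of the four factors add. There are $2(m-1)$ fresh measurements, each of expected cost $O(cL)$. ∎

### A.2 Proofs of Lemmas 4.3–4.5

**Proof of Lemma 4.3.** In a tidying step, the chosen class carries at least $w(S)/g$. Its $m$ leading pieces therefore have $\sigma\ge1/(mg^2)$. No block dominates $S$, so $\sigma<\beta$ and $m>2\Gamma$.

A merge joins $m'\ge m/2>\Gamma$ blocks of some class $t$. The result has size at least $m'2^t$, so its class is higher. The error grows by $4\gamma$, which gives the error bound. With $\kappa=384C_0g^2$, the new price is inductively at most

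$$C_0\bigl(\kappa2^{t+1}+96mg^2\bigr)\le\kappa m'2^t .$$

Each item belongs to at most $g$ blocks during a phase, so the merges cost $O(\kappa ngL)$ in total. A tidying probe costs $O(mg^2L)$, and it either refutes or merges at least $m/2$ blocks. At most $2n$ blocks ever exist, so Lemma 4.2(1) bounds the total cost of the probes by $\tilde O(nL)$. ∎

**Proof of Lemma 4.4.** Open atoms have degree less than $\Delta$, so $h=|I|\ge k/(8\Gamma\Delta)\ge2$. Work with the unnormalized $q$ of (3.2). On the parts, $q_i\le tw_i$, where $t=W/(h\nu)=\tilde O(\rho)$. The chosen set has $\phi(S)\ge h/D$. We will use

$$\frac\mu\theta=\tilde O\Bigl(\frac{\rho n}k\Bigr),\qquad \frac{r\theta'}{\theta}=\frac{\mu}{\theta'}=\sqrt{\frac{r\mu}{\theta}}=\tilde O\Bigl(\frac{\rho n\sqrt r}{k}\Bigr). \tag{A.1}$$

If $w(S)<\mu$, then $\sigma\ge\min(\theta,\theta')/\mu$, and (A.1) gives the claim.

Suppose that $w(S)\ge\mu$. The dominating block $B$ is big, so it is disjoint from the atoms of $I$. Let $x=\sum_{a\in I}w(S\cap P_a)$. Since $\phi(S)>0$, we have $x\ge\theta$. There are two cases.

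- If $w(S\cap G)\ge\beta w(S)/2$, then $h/D\le\phi(S)\le tx/q(S)\le2tx/(\beta w(S))$. So $w(S)/x\le2tD/(\beta h)$.
- Otherwise, the items of $S\cap B$ lighter than $\theta'$ weigh more than $\beta w(S)/2$ in total. There are at most $r$ of them, so $w(S)/x\le2r\theta'/(\beta\theta)$.

In both cases $w(S)/x=\tilde O(R/k)$. Finally, $1/\sigma\le\max(1/\beta,\ mg\,w(S)/x)$. ∎

**Proof of Lemma 4.5.**

*Number of atoms.* We show that stage $k$ starts with at most $k$ atoms. The centers in (d) exist by the standard domination argument. Select each atom with probability $\ln(\Delta+1)/(\Delta+1)$, and add every undominated atom of degree at least $\Delta$. The expected number chosen is at most $k/(8\Gamma)$.

Let $w^0$ be the value of $w$ at the start of the phase. A block that is big at some time in the stage, or that contains such a block, has $w^0(B)\ge\beta\mu$. So step (e) uses at most $W/(\beta\mu)=k/(8\Gamma)$ blocks. Adding the centers, the open atoms and the atoms set aside leaves at most $k/\Gamma$ atoms. Hence at most $16\Gamma\Delta$ survive the last stage.

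*Cost of the links.* Call each of the following an *event*: an atom is refuted, an atom is grounded, an open atom gains neighbors, or a big block is refuted.

A link with $m\ge2$ causes an event for all but at most one of its atoms, because $I$ is independent. A link with $m=1$ has a block piece and causes at least one event.

Each atom has $O(\Delta+\log(n/\varepsilon))$ events in a stage. Each item belongs to at most $g$ blocks, so at most $gk$ blocks are ever big in the stage. Thus the values $m$ of all its links sum to $\tilde O(k)$. By Lemma 4.4,

$$\sum_{\text{links}}1/\sigma=\tilde O(R), \tag{A.2}$$

and the links cost $\tilde O(RL)$.

*Connectors.* In (d), the connectors come from Lemma 4.2(2). In (e), let $A_l$ and $B_l$ be the recorded subsets of the $l$th atom and of the common block, whose root is $o$. We use

$$\frac{p(A_l)}{p(A_1)}=\frac{p(A_l)}{p(B_l)}\cdot\frac{p(B_l)}{p_o}\cdot\frac{p_o}{p(B_1)}\cdot\frac{p(B_1)}{p(A_1)} .$$

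Its stored estimate has error at most $4\gamma+8g\gamma\le12g\gamma$. A stage therefore adds at most $14g\gamma$ to the error of an atom. There are at most $g$ stages, which gives the bound $14g^2\gamma$. This is at most $1/5$ because $\eta>\varepsilon/4$.

For each newly merged atom, let $c'$ be its largest connector price. Each link and each final block serves at most one new atom. By (A.2) and Lemma 4.3, the values $c'$ in any stage sum to at most some $Q=\tilde O(R)$.

*Cost of the merges.* Put $c_k=4C_0\Gamma gQ/k$. We claim that every atom not set aside in stage $k$ has price at most $c_k$. By induction, an atom created in an earlier stage has price at most $C_0(c_k/\Gamma+c')$. If this exceeds $c_k$, then $c'>c_k/(2C_0)$. Fewer than $2C_0gQ/c_k=k/(2\Gamma)$ atoms have this property, so step (a) sets aside all atoms of price above $c_k$. The merges of the stage thus cost $O(kc_kL)=\tilde O(RL)$.

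*Discarded weight.* A discarded atom is ungrounded and has degree less than $\Delta$, but is not open. Its live part therefore weighs less than $\nu$. Over the phase, these parts weigh at most $\sum_{\text{stages}}k\nu\le\eta/4$. The other discarded items weigh at most $n\theta=\eta/4$. These bounds persist because $w$ never increases. ∎

### A.3 Putting it all together

Let $U_j$, $\eta_j$ and $\gamma_j$ denote the values in phase $j$. By Lemma 4.5 and induction, $w(U_j)\le\eta_j$. Each output cluster has $w(K)\le2$, so $w([n])\le W$ as required. Since $\rho=1+32\Gamma\Delta J/\eta$ and $L=\tilde O(\min(1,\eta)^2/\varepsilon^2)$, we have $\rho L=\tilde O(\varepsilon^{-2})$. All phases together thus take $\tilde O((D+n\sqrt r)/\varepsilon^2)$ expected queries up to the first inaccuracy.

Up to that time, at most $\tilde O(n)$ pieces are probed or measured. By the Chernoff and median-of-means bounds, each estimate fails with conditional probability at most $(\varepsilon/n)^{C'}$, where $C'$ grows with the constant in $L$. So with probability at least $0.99$ there is no inaccuracy. Assume this from now on.

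Let $m_K=p_{x_K}/a_K$. Define $\tilde p=m_Ku/u(K)$ on each output cluster, and $\tilde p=0$ elsewhere. On a cluster from phase $j$, $\tilde p_i$ estimates $p_i$ with error $2\xi_j$, where $\xi_j=14g^2\gamma_j\le1/5$. Hence

$$\|\tilde p-p\|_1\le\sum_j3\xi_j\min(1,\eta_j)+\varepsilon/4\le2\varepsilon/5 .$$

In particular, $3/5\le\sum_Km_K\le7/5$.

In the final step $T=O(J)$, so the cost is $\tilde O(n/\varepsilon^2)$. For a count taken on a set $S$, the variable $X_K\,p(S)/(Ma_K)$ has mean $m_K$ and variance at most $2n/M$. With probability at least $0.99$, all these variables are within $\zeta=\varepsilon/(200T^2)$ of their means.

On this event, the cluster with the largest $m_K$ qualifies as $K'$. Any qualifying $K'$ has $m_{K'}\ge\frac12\max_Km_K-\frac32\zeta$. It follows that $m_{K'}-\zeta\ge1/(4T)$ and $m_K/m_{K'}\le3$. Each ratio $m_K/m_{K'}$ is then estimated to within $16T\zeta$, and these deviations sum to at most $\varepsilon/10$.

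For nonzero nonnegative vectors,

$$d_{TV}\bigl(x/\|x\|_1,\ y/\|y\|_1\bigr)\le\|x-y\|_1/\|y\|_1 . \tag{A.3}$$

Applying this twice gives $d_{TV}(\hat p,p)\le2\varepsilon/5+\varepsilon/10$. Stop the policy after ten times the bound on its expected cost. By Markov's inequality, it still succeeds with probability greater than $2/3$. ∎

## Appendix B: Proofs for Section 6

### B.1 Proof of Theorem 3

Given $H,P_1,\dots,P_k$, spread mass $1/2$ uniformly on $H$ and mass $1/2$ uniformly on the parts. A set that misses $H$ has leak zero, and any other set has leak at most $r|H|/(ks)$. Thus $D\ge\tau/r$.

Conversely, take a split and put $g'=g+3$. If $k<4g'$, then $k/\phi^*\le32g'n$ by (2.1). If $\phi^*\ge1/(4r)$, then $k/\phi^*\le4rn$. Assume that neither holds.

At least $k/2$ parts have at most $2n/k$ items. In each of them, the items of mass at least $1/(8n)$ carry mass at least $1/(4k)$, and they fall into $g'$ dyadic ranges. So for some $x$, there are $k'\ge k/(2g')\ge2$ parts that each contain $s=\lceil1/(8kg'x)\rceil$ items with mass in $[x,2x)$. Select $s$ such items from each of these parts.

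A set $S$ that meets two of the selections has $\phi^*\ge x/(2q(S))$. It therefore meets $H=\{i:q_i\ge x/(2r\phi^*)\}$. This set is disjoint from the selections, and $|H|\le2r\phi^*/x$. Hence

$$\tau\ge\frac{k'^2s}{|H|}\ge\frac{k}{64\,r\,g'^3\phi^*}.\qquad∎$$

### B.2 Proof of Theorem 4

Again assume $p>0$. Run a knockout tournament among the groups. In round $t$, pair the survivors, with a bye if necessary. For each pair, query a set containing both groups $Cbt^6$ times and keep the group seen more often. The total cost is $O(b^2)$.

Suppose that the heaviest survivor has mass at least $1/(2b)$. By Chebyshev's inequality, it loses in round $t$ to a group with at most $1-1/(4t^2)$ times its mass with probability at most $64/(Ct^2)$. Since $\sum_t1/(4t^2)<1/2$, with probability at least $0.9$ the winner $B$ has at least half the mass of every group. Then $v_i=p_i/p(B)\le2$ for all $i$.

For every other group, query a set containing it and $B$ a total of $M=\lceil Cn/\varepsilon^2\rceil$ times. For each item $i$, use a batch whose set $S$ contains $i$. Let $X_i$ and $X_B$ be the counts, and put $\hat v_i=\min(2,X_i/X_B)$, with value 2 if $X_B=0$.

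Write $\pi=p_S(B)\ge p(B)$. The variable $X_i-v_iX_B$ has mean zero and variance at most $3M\pi v_i$. Also $P(X_B<M\pi/2)\le4/(M\pi)$. Therefore

$$p(B)\sum_iE|\hat v_i-v_i|\le\sum_i\Bigl(2\sqrt{3p_i/M}+8/M\Bigr)\le2\sqrt{3n/M}+8n/M .$$

By Markov's inequality and (A.3), normalizing $\hat v$ proves the first claim. Singleton groups give the second.

For the last family, groups of size at most $\lfloor s/2\rfloor$ give the upper bound. For the lower bound, put mass $1/2$ on item 1 and make the other items equal singleton parts. Then $\phi^*\le s/(n-1)$, so $D\ge(n-1)^2/s$ and Theorem 2 applies. ∎

### B.3 Proof of Theorem 5

Let $d$ be even, $m=d^4$ and $n=2m^2$. The items form a set $Y$ of size $m^2$ and *rows* $R_1,\dots,R_m$ of size $m$. The family has two types of sets:

- $Y$ with at most two further items;
- a row with at most one item of $Y$ and at most one item of an adjacent row.

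**Lower bound on $N$.** Let $q$ be proportional to 1 on the rows and to $m^{-1/2}$ on $Y$. Divide the rows into $\ell=d^3/4$ segments of $4d$ consecutive rows. Let $f_a$ be constant on rows and zero outside segment $a$. Along that segment it moves in steps of $1/d$ from 0 up to 1, down to $-1$, and back toward 0. Then $E_qf_a=0$ and $E_q|f_a|\ge1/(4\ell)$.

For sets of the first type, the variances sum to at most $2/m^{3/2}$. For the second type, they sum to at most $1/(md^2)+m^{-3/2}=2/m^{3/2}$. Lemma 5.1 gives $N=\Omega(m^{9/4}/\varepsilon^2)$.

**Upper bound on $D$.** Suppose that a split has $k/\phi^*>Cn$. By (2.1), $k>C/8$. Put $\psi=2\phi^*<k/(Cm^2)$. Label each item by its part, or by 0 if it has none.

In any $S\in\mathcal S$, the items outside the heaviest label have mass at most $2\phi(S)q(S)\le\psi q(S)$. Consequently:

$(*)$ If $A,B\subseteq S$ each have a single label and these labels differ, then $\min(q(A),q(B))\le\psi q(S)$.

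Give $Y$ and each row its heaviest label. Call a row *heavy* if its mass is at least $1/(8m)$. The other rows, together with the items whose label differs from that of their row or of $Y$, have mass at most $1/4$. So at least $k/2-1$ parts label a heavy row and do not label $Y$. Call these parts *good*. It follows that $k\le4m$ and $\psi<4/(Cm)$. In particular, the heaviest item of a row of positive mass carries that row's label.

Take the heaviest items $i,j$ of two heavy rows with different good labels. Their masses lie in $[1/(8m^2),1/k]$, so $(*)$ for $Y\cup\{i,j\}$ gives $q(Y)\ge1/(16m^2\psi)$. Let $y$ be the heaviest item of $Y$ with the label of $Y$. Then

$$q_y\ge q(Y)/(2m^2)\ge1/(32m^4\psi).$$

For any row item $i$ in a good part, $\psi q_i\le\psi/k<q(Y)/4$. So $(*)$ for $Y\cup\{i\}$ gives

$$q_i\le2\psi q(Y)\le4\psi m^2q_y\le q_y/(8\psi). \tag{B.1}$$

Call a row *loaded* if its mass is at least $q_y/(2\psi)$. By $(*)$ for $R_a\cup\{y\}$, every heavy row with a good label is loaded.

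Let $R_a$, with $a<m$, be loaded and have a good label, and let $i$ be its heaviest item. Then $q_i\ge q_y$. By (B.1) and $(*)$ for $R_{a+1}\cup\{i,y\}$, we have $q_y\le\psi q(R_{a+1})+q_y/4$. So $R_{a+1}$ is also loaded.

Suppose that $R_{a+1}$ has a different label, and let $j$ be its heaviest item. By (B.1) and $(*)$ for $R_{a+1}\cup\{i\}$, we have $q_i\le2\psi q(R_{a+1})$. Hence $q(R_a)\le2\psi m^2q_j\le q_j/(4\psi)$. Now $(*)$ for $R_a\cup\{j\}$ forces

$$q_j\ge\frac{q(R_a)}{4\psi}\ge\frac{q_y}{8\psi^2}\ge\frac1{256\,m^4\psi^3}>\frac{C^3}{4096\,k}.$$

For each good part, start at one of its heavy rows and move right until the label changes. At most one of these walks reaches the last row without a change. The others give at least $k/2-2$ distinct items $j$ as above. Their total mass exceeds 1 when $C$ is large, which is a contradiction. ∎
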